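# No-Regret Monotone Bandit Allocations with Adversarial Clicks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm can run a truthful pay-per-click auction only if it is *monotone*: a higher bid must never reduce an advertiser's expected number of clicks. With $K$ advertisers and $T$ rounds, monotone algorithms are known to achieve $O(\sqrt{KT\log T})$ regret for stochastic clicks. For adversarial clicks the best known rate is $\widetilde O(K^{1/3}T^{2/3})$, and closing this gap is an open problem of Slivkins (2011). We give an algorithm that is exactly monotone, in every round and for every table of clicks, and has $O(\sqrt{KT\log T})$ regret against any oblivious adversary. This is optimal up to a $\sqrt{\log T}$ factor and yields an ex-post truthful mechanism with the same regret. The main tool is a continuous reward estimator, written with dyadic rates as in the feedback equalization step that Jin et al. (2023) introduced for corruption-robust reinforcement learning. With a different learning rate, the algorithm remains monotone and has both $\widetilde O(\sqrt{KT})$ adversarial regret and polylogarithmic stochastic regret.

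## 1 Introduction

In a pay-per-click auction, $K$ advertisers each bid once. In each of $T$ rounds, the seller then shows one ad and observes whether it is clicked. Maximizing welfare is a multi-armed bandit problem with rewards scaled by the bids. If incentives are ignored, the optimal regret is $\Theta(\sqrt{KT})$, even for adversarial clicks (Auer et al., 2002; Audibert and Bubeck, 2009).

Incentives restrict the algorithms that can be used. Babaioff, Sharma and Slivkins (2014) and Devanur and Kakade (2009) proved $\Omega(T^{2/3})$ lower bounds for deterministic truthful mechanisms. Babaioff, Kleinberg and Slivkins (2015) showed that randomized mechanisms need only one property, *ex-post monotonicity*: for every table of clicks, each advertiser's expected number of clicks is nondecreasing in its bid. They also gave such an algorithm, NewCB, with $O(\sqrt{KT\log T})$ regret for stochastic clicks.

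NewCB permanently eliminates arms, so it cannot handle adversarial clicks. To our knowledge, the best monotone algorithm for that case explores on a schedule that ignores the bids and has regret $\widetilde O(K^{1/3}T^{2/3})$ (Babaioff et al., 2014). The difficulty with adaptive exploration is that changing one bid changes the data collected about all arms. Slivkins (2011) posed the resulting question as a COLT open problem: *can an ex-post monotone algorithm achieve $\widetilde O(\sqrt{KT})$ regret against an oblivious adversary?*

We show that it can. Our results are the following.

1. In Section 3, we construct an unbiased reward estimator that varies continuously with the sampling distribution when the random seed is fixed. Combined with the Tsallis regularizer, it gives $O(\sqrt{KT\log T})$ regret. With high probability over the seed, raising a bid lowers that arm's sampling probability in no round.

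2. In Section 4, we make monotonicity exact at a constant additive cost in regret. This gives a mechanism with $O(\sqrt{KT\log T})$ regret that, for every table of clicks, is truthful in expectation over its own coins.

3. In Section 5, we show that a decreasing learning rate preserves monotonicity and gives $O(\sqrt{KT}\log T)$ adversarial regret together with $O(\sum_{i\ne i^\star}\log^3(T)/\Delta_i)$ regret for stochastic clicks with gaps $\Delta_i$. The latter bound degrades smoothly under corruption.

**Related Work.** Our estimator shares its dyadic rates with the STABILISE procedure of Jin et al. (2023), which turns a learner into one that is stable in the sense of Agarwal et al. (2017). It rounds a varying feedback probability down to a power of two and discards observations to match the rounded rate. Under this *equalization*, the retained feedback is insensitive to small changes in the original probability. The interpolation between rates, the treatment of competing arms, and the coupling argument are the main ingredients of our proof.

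Several other ingredients are known. The Tsallis regularizer and its analysis come from Audibert and Bubeck (2009) and Zimmert and Seldin (2021), and the self-bounding argument from Wei and Luo (2018) and Zimmert and Seldin (2021). Comparing two systems on common random numbers is standard in perturbation analysis (Glasserman, 1991). Hartline and Lucier (2010) and Nissim et al. (2012) repair small incentive violations by mixing in a rule with strict incentives. Our payments specialize the bid resampling method of Babaioff et al. (2015).

A separate line of work studies incentive-compatible bandit learning with forecasters who report beliefs in every round (Freeman et al., 2020; Zimmert and Marinov, 2024). Its constraint concerns the effect of one report on the next round's selection probability, whereas a bid affects the entire run.

## 2 Preliminaries

There are $K\ge2$ arms and $T\ge K$ rounds. An oblivious adversary fixes a *click table* $\rho\in[0,1]^{T\times K}$. The algorithm receives bids $b\in[0,1]^K$. In round $t$ it plays an arm $a_t$ and observes only $\rho_{t,a_t}$. Its regret is $\mathrm{Reg}_T=\max_i\mathrm{Reg}_T(i)$, where
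$$\mathrm{Reg}_T(i)=\mathbb E\Big[\sum_{t=1}^T \big(b_i\rho_{t,i}-b_{a_t}\rho_{t,a_t}\big)\Big].$$
We write $\mathcal P$ for the probability simplex on $[K]$, $e_i$ for the basis vectors, $\circ$ for the coordinatewise product, and $(x)_+=\max\{x,0\}$. Throughout, $L=2\ln(2KT)$. Constants are not optimized.

**Monotonicity.** We call an algorithm *monotone* if, for all $\rho$, $t$, $i$ and all bids of the other arms, $\Pr[a_t=i]$ is nondecreasing in $b_i$. The probability is over the algorithm's coins only. This implies ex-post monotonicity, since arm $i$ receives $\sum_t\rho_{t,i}\Pr[a_t=i]$ clicks in expectation.

**Tsallis Regularizer.** Let $H(p)=2(\sum_i\sqrt{p_i}-1)\ge0$. For scores $X\in\mathbb R^K$ and $\eta>0$, define
$$p^\eta(X)=\arg\max_{p\in\mathcal P}\ \langle p,X\rangle+H(p)/\eta .$$
The maximizer $p$ is interior, so for some $\lambda\in\mathbb R$,
$$p_l^{-1/2}=\eta(\lambda-X_l)\quad\text{for all } l.\tag{1}$$

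**Lemma 2.1.** Let $0<\gamma\le\frac1{2K}$ and $X,D\in\mathbb R^K$. Put $\pi=(1-K\gamma)p^\eta(X)+\gamma\mathbf 1$ and $\pi'=(1-K\gamma)p^\eta(X+D)+\gamma\mathbf 1$.

(a) If $D_i=\max_lD_l$, then $\pi'_i\ge\pi_i$.

(b) For all $l$, $\ |(\pi'_l)^{-1/2}-\pi_l^{-1/2}|\le\sqrt2\,\eta\,(\max D-\min D)$.

## 3 Achieving $\widetilde O(\sqrt{KT})$ with Approximate Monotonicity

If $G$ is the vector of true cumulative clicks, playing $p^\eta(b\circ G)$ is monotone, because raising $b_i$ raises only the score of arm $i$. With bandit feedback, $G$ must be estimated, and every coordinate of the estimate depends on $b_i$. Our plan is to keep this indirect effect below half of the direct effect, so that Lemma 2.1(a) still applies.

**First Issue.** The usual estimator multiplies a click by $W=\mathbb I\{U\le\pi_i\}/\pi_i$, with $U$ uniform on $[0,1]$. If $\pi_i$ changes to $\pi'_i$, then $\mathbb E(W-W')^2=|1/\pi_i-1/\pi'_i|$. A small perturbation therefore creates noise proportional to its square root, which exceeds the perturbation itself.

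**Solution: Equalization with Interpolation.** Following Jin et al. (2023), we retain feedback at a dyadic rate $2^{-j}$ below the true rate. The resulting weight $2^j\,\mathbb I\{U\le2^{-j}\}$ does not change while the true rate stays in one bin. To avoid jumps between bins, we split each round between two adjacent rates. For $q\in(0,1/4]$, define
$$\phi_j(q)=\big(1-|j-1-\log_2(1/q)|\big)_+,\qquad \kappa(q,u)=\sum_{j\in\mathbb Z}\phi_j(q)\,2^j\,\mathbb I\{u\le2^{-j}\}.$$
The $\phi_j(q)$ sum to one, and $\phi_j(q)>0$ only if $q/4<2^{-j}<q$. Hence
$$\int_0^1\kappa(q,u)\,du=1,\qquad 0\le\kappa(q,u)\le\frac4q\,\mathbb I\{u\le q\}.\tag{2}$$

**Second Issue.** Only one arm can be observed per round, so the weights of different arms must interact. A rarely played arm has a large weight. That weight must not be sensitive to the probabilities of frequently played arms, whose logarithms react much faster to the scores.

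**Solution: Priority by Seed.** Given $\pi\in\mathcal P$ with positive entries, let $q=\pi/4$ and draw independent uniform seeds $U=(U_1,\dots,U_K)$. Say that arm $l$ *fires* if $U_l\le q_l$. If some arm fires, play the firing arm with the smallest seed. This selects arm $i$ with probability
$$w_i=\int_0^{q_i}\prod_{l\ne i}\big(1-\min\{u,q_l\}\big)\,du\le q_i .$$
If no arm fires, play $i$ with probability $(\pi_i-w_i)/(1-\sum_lw_l)$. We call this rule $\mathrm{Sample}(\pi,U)$. Its output has law $\pi$.

We make the loss of priority gradual by using the weights
$$W_i(\pi,U)=\kappa(q_i,U_i)\,\frac{A_i}{Z_i},\qquad A_i=\prod_{l:\,U_l<U_i}\big(1-\chi(q_l,U_l)\big),\qquad Z_i=\prod_{l\ne i}\big(1-F(q_l,U_i)\big),\tag{3}$$
where $\chi(q,u)=\min\{1,q^2/u^2\}$ and $F(q,u)=\int_0^u\chi(q,v)\,dv$. Locally, $W_i$ depends on $\pi_l$ only when $\pi_l\le\pi_i$. This is what makes part (c) below possible.

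**Lemma 3.1.** Let $\pi,\pi'\in\mathcal P$ have all entries at least $\gamma>0$. Write $W_i=W_i(\pi,U)$ and $W'_i=W_i(\pi',U)$.

(a) Almost surely, $W_i>0$ only if $\mathrm{Sample}(\pi,U)=i$.

(b) $\mathbb E W_i=1$ and $0\le W_i\le32/\pi_i$.

(c) If $|(\pi'_l)^{-1/2}-\pi_l^{-1/2}|\le\epsilon$ for all $l$, then
$$|W'_i-W_i|\le288\,\epsilon/\sqrt\gamma\qquad\text{and}\qquad\mathbb E(W'_i-W_i)^2\le(144\,\epsilon)^2.$$

The distance in part (c) is the one controlled by Lemma 2.1(b). Thus the estimator is $O(\eta)$-Lipschitz in the scores, in mean square, however small the sampling probabilities are. This is our reason for using the Tsallis regularizer.

Call a schedule *admissible* if $\frac1{2K}\ge\gamma_1\ge\dots\ge\gamma_T>0$ and $\sum_t\gamma_t\le L$.

> **Algorithm 1: Tsallis Weights with Equalized Feedback**
>
> **Input:** bids $b$ and an admissible schedule $(\gamma_t)$ that does not depend on $b$.
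>
> **Initialize:** $G_0=0\in\mathbb R^K$ and $\eta_t=\sqrt{\gamma_t}/(5000L)$.
>
> **For** $t=1,\dots,T$:
> 1. Compute $p_t=p^{\eta_t}(b\circ G_{t-1})$ and $\pi_t=(1-K\gamma_t)p_t+\gamma_t\mathbf 1$.
> 2. Draw a fresh seed vector $U_t$ and play $a_t=\mathrm{Sample}(\pi_t,U_t)$.
> 3. Set $G_{t,l}=G_{t-1,l}+\rho_{t,l}\,W_l(\pi_t,U_t)$ for all $l$.

By Lemma 3.1(a), step 3 uses only the observed click.

**Theorem 3.2.** Fix $\rho$, an admissible schedule, and bids $b$ and $b'=b+\delta e_i$ in $[0,1]^K$ with $\delta>0$. Run Algorithm 1 on $b$ and on $b'$ with the same seeds. With probability at least $1-2Ke^{-L}$, we have $\pi'_{t,i}\ge\pi_{t,i}$ for all $t$.

The proof uses the fact that both runs estimate the same clicks without bias, so the difference of their estimates is a martingale. Its increments have standard deviation $O(\eta_t)$ times the direct effect of the bid, and $\sum_t\eta_t^2$ is small. Such learning rates are still large enough for near-optimal regret.

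**Theorem 3.3.** With $\gamma_t=\min\{L/T,\,1/(2K)\}$, Algorithm 1 has $\mathrm{Reg}_T=O(\sqrt{KT\log T})$ for all $\rho$ and $b$.

The proofs are in Appendix A.

## 4 Achieving $\widetilde O(\sqrt{KT})$ with Exact Monotonicity

We add two layers to Algorithm 1. The first removes the failure probability in Theorem 3.2, and the second supplies payments. The proofs are in Appendix B.

**First Layer (from Approximate to Exact Monotonicity).** Once bids are rounded to a grid, any change that the algorithm notices has size at least $1/T$. A small amount of strict monotonicity then outweighs the failure event.

> **Algorithm 2: Monotone Allocation**
>
> **Input:** bids $b$ and an admissible schedule that does not depend on $b$.
>
> 1. Set $\bar b_i=\lfloor Tb_i\rfloor/T$ for all $i$.
> 2. With probability $1-1/T$, run Algorithm 1 on $\bar b$.
> 3. Otherwise, in every round play arm $i$ with probability $\sigma_i=\frac1K\big(1+\bar b_i-\frac1K\sum_l\bar b_l\big)$.

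**Theorem 4.1 (main result).** Algorithm 2 is monotone for every admissible schedule. With $\gamma_t=\min\{L/T,\,1/(2K)\}$, for every click table and every bid vector,
$$\mathrm{Reg}_T=O\big(\sqrt{KT\log T}\big).$$

When all bids equal one, every algorithm has worst-case regret $\Omega(\sqrt{KT})$ (Auer et al., 2002). So monotonicity costs at most a factor $O(\sqrt{\log T})$.

**Second Layer (from Monotonicity to Truthfulness).** Advertiser $i$ has a private value $v_i\in[0,1]$ per click. Its utility is $v_i$ times its clicks, minus its payment. Fix $\mu\in(0,1)$. Independently for each advertiser, with probability $\mu$, *resample* its bid uniformly from $\{0,1/T,\dots,1\}$. Run Algorithm 2 once on the resulting vector. With $\bar b_i$ denoting the rounded original bid, payments are as follows.

- An advertiser that was not resampled pays $\bar b_i$ per click.
- An advertiser resampled to a value below $\bar b_i$ receives a rebate of $\frac{(1-\mu)(T+1)}{\mu T}$ per click.
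- Any other advertiser pays nothing.

**Theorem 4.2.** For every click table and all bids of the others, bidding $v_i$ maximizes the expected utility of advertiser $i$. A truthful advertiser always has nonnegative utility, and its expected payment is nonnegative. With $\mu=1/\sqrt{KT}$ and the schedule of Theorem 4.1, the regret is $O(\sqrt{KT\log T})$.

As in Babaioff et al. (2015), the rebates are rare but can be large.

## 5 Gap-Dependent Refinements

Suppose now that the table is drawn at random, independently of the algorithm's coins. Consider the following condition: there are an arm $i^\star$, gaps $\Delta_i\in(0,1]$, and random variables $c_t\ge0$ with $\mathbb E\sum_tc_t\le C$, such that
$$\mathbb E\big[b_{i^\star}\rho_{t,i^\star}-b_i\rho_{t,i}\ \big|\ \rho_1,\dots,\rho_{t-1}\big]\ge\Delta_i-c_t\qquad\text{for all } t\text{ and } i\ne i^\star.\tag{4}$$
For i.i.d. clicks with a unique best arm, this holds with $C=0$. In general, $C$ measures corruption of the click rates.

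**Theorem 5.1.** With $\gamma_t=1/(t+2K)$, Algorithm 2 is monotone and has $\mathrm{Reg}_T=O(\sqrt{KT}\log T)$ on every table. Under condition (4), it also satisfies
$$\mathrm{Reg}_T(i^\star)=O\big(Q+\sqrt{QC}\big),\qquad\text{where } Q=\sum_{i\ne i^\star}\frac{\log^3T}{\Delta_i}.$$

The algorithm does not need to know the gaps, $C$, or whether (4) holds. Taking $\mu=1/(KT)$ in the second layer gives a truthful mechanism with both bounds. The proof is in Appendix C.

## 6 Conclusions

Ex-post monotonicity, and hence ex-post truthfulness in expectation, is compatible with $\widetilde O(\sqrt{KT})$ regret for adversarial clicks. A continuous estimator lets exploration adapt to the bids while keeping the resulting estimation noise below the direct effect of a bid. We do not know whether the remaining $\sqrt{\log T}$ factor is necessary, or whether the same regret is possible without rebates.

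# Appendix

**Notation.** For a fixed table and fixed bids, $G_t$ is a function of $U_1,\dots,U_t$, and $\pi_t$ is a function of $U_1,\dots,U_{t-1}$. We write $\mathbb E_t$ for expectation given $U_1,\dots,U_{t-1}$. In Algorithm 1, $\Pr[a_t=i]=\mathbb E\,\pi_{t,i}$. We ignore the null event that two seeds coincide or a seed is zero.

## A Omitted Details for Sections 2 and 3

### A.1 Proof of Lemma 2.1

Let $p=p^\eta(X)$ and $p'=p^\eta(X+D)$, with multipliers $\lambda,\lambda'$. By (1),
$$(p'_l)^{-1/2}-p_l^{-1/2}=\eta(\lambda'-\lambda-D_l).$$
Both $p$ and $p'$ sum to one, so these differences cannot all be positive or all be negative. Hence $\min D\le\lambda'-\lambda\le\max D$. This proves (a) and bounds each difference in absolute value by $\eta(\max D-\min D)$.

The function $y\mapsto((1-K\gamma)y^{-2}+\gamma)^{-1/2}$ maps $p_l^{-1/2}$ to $\pi_l^{-1/2}$. Its derivative lies between $0$ and $(1-K\gamma)^{-1/2}\le\sqrt2$, which proves (b). ∎

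### A.2 Proof of Lemma 3.1

Formula (3) makes sense for every positive vector $\pi$ with $\sum_l\pi_l\le1$. Integrating $\chi$ gives $F(q,u)=u$ for $u\le q$ and $F(q,u)=2q-q^2/u$ for $u>q$. Therefore
$$0\le F(q,u)\le2q,\qquad 0\le\frac{\partial F(q,u)}{\partial\ln q}\le2q\,\mathbb I\{q<u\},\qquad Z_i\ge1-2\sum_lq_l\ge\frac12.\tag{5}$$

**(a)** If $W_i>0$, then arm $i$ fires, by (2). A firing arm $l$ with $U_l<U_i$ would have $\chi(q_l,U_l)=1$ and force $A_i=0$. So $i$ is the firing arm with the smallest seed.

**(b)** By independence of the seeds,
$$\mathbb E[A_i\mid U_i]=\prod_{l\ne i}\mathbb E\big[1-\chi(q_l,U_l)\,\mathbb I\{U_l<U_i\}\mid U_i\big]=Z_i.$$
Thus $\mathbb EW_i=\mathbb E\kappa(q_i,U_i)=1$. By (2) and (5), $0\le W_i\le8/q_i=32/\pi_i$.

**(c)** For $\tau\in[0,1]$, define
$$\pi_l(\tau)=\big((1-\tau)\pi_l^{-1/2}+\tau(\pi'_l)^{-1/2}\big)^{-2},\qquad q_l(\tau)=\pi_l(\tau)/4.$$
Then $\pi_l(\tau)\ge\gamma$, and $\sum_l\pi_l(\tau)\le1$ by convexity of $y\mapsto y^{-2}$. Also,
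$$\Big|\frac{d}{d\tau}\ln q_l(\tau)\Big|\le2\epsilon\sqrt{\pi_l(\tau)}.\tag{6}$$

Fix $U$. Each $q_l(\tau)$ is constant or strictly monotone, so $\tau\mapsto W_i(\pi(\tau),U)$ is continuous and piecewise smooth. We bound its derivative, denoted by a dot, away from the finitely many breakpoints.

If $U_i>q_i(\tau)$, then $W_i$ vanishes near $\tau$ and $\dot W_i=0$. Suppose $U_i\le q_i(\tau)$, and put $\theta=2\epsilon\sqrt{\pi_i(\tau)}$. By (6), every $l$ with $q_l\le q_i$ satisfies $|\frac d{d\tau}\ln q_l|\le\theta$. We treat the three factors of $W_i$ in turn.

*The factor $\kappa$.* Between breakpoints, only two consecutive $\phi_j$ vary, with derivatives $\pm1/\ln2$ in $\ln q$. Each multiplies a number in $[0,4/q_i]$. Hence $|\dot\kappa|\le6\theta/q_i$.

*The factor $A_i$.* Let $\chi_l=\chi(q_l,U_l)$ for the arms with $U_l<U_i$. We have $\dot\chi_l=0$ unless $q_l\le U_l$, and in that case $q_l<q_i$. So $|\dot\chi_l|\le2\theta\chi_l$. With $l$ and $m$ ranging over these arms,
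$$|\dot A_i|\le2\theta\sum_l\chi_l\prod_{m\ne l}(1-\chi_m)\le2\theta.$$
The last step holds because the sum is the probability that exactly one of a family of independent events, with probabilities $\chi_l$, occurs.

*The factor $Z_i$.* By (5), only arms with $q_l<U_i\le q_i$ contribute. So $|\dot Z_i|\le\theta\sum_l2q_l\le\theta/2$.

Using $\kappa\le4/q_i$, $A_i\le1$ and $Z_i\ge1/2$, we obtain
$$|\dot W_i|\le\frac{|\dot\kappa|}{Z_i}+\frac{\kappa|\dot A_i|}{Z_i}+\frac{\kappa|\dot Z_i|}{Z_i^2}\le\frac{(12+16+8)\,\theta}{q_i}=\frac{288\,\epsilon}{\sqrt{\pi_i(\tau)}}.$$
Integrating over $\tau$ gives the first bound. For the second, Jensen's inequality and Fubini's theorem give
$$\mathbb E(W'_i-W_i)^2\le\int_0^1\frac{(288\,\epsilon)^2}{\pi_i(\tau)}\Pr[U_i\le q_i(\tau)]\,d\tau=(144\,\epsilon)^2.\qquad∎$$

### A.3 Proof of Theorem 3.2

We use Freedman's inequality (Freedman, 1975) in the following form. If $(\xi_t)$ are martingale differences with $|\xi_t|\le c$ and $\sum_t\mathbb E_t\xi_t^2\le v$ almost surely, then
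$$\Pr\Big[\max_t\Big|\sum_{s\le t}\xi_s\Big|\ge x\Big]\le2\exp\Big(-\frac{x^2}{2v+2cx/3}\Big).$$

**Direct and indirect effects.** Let $S_t=\delta G_{t,i}$ and $M_t=G'_t-G_t$. The sequence $S_t$ is nondecreasing, with $S_0=0$. The scores of the two runs differ by
$$D_t=b'\circ G'_t-b\circ G_t=S_te_i+b'\circ M_t.$$
Call $t$ *good* if $\|M_t\|_\infty\le S_t/2$. Time $0$ is good. At a good time, $D_{t,i}\in[S_t/2,\,3S_t/2]$ and $|D_{t,l}|\le S_t/2$ for $l\ne i$. So if $t-1$ is good, Lemma 2.1 gives
$$\pi'_{t,i}\ge\pi_{t,i}\qquad\text{and}\qquad\max_l\big|(\pi'_{t,l})^{-1/2}-\pi_{t,l}^{-1/2}\big|\le3\eta_tS_{t-1}.\tag{7}$$
It remains to show that all times are good with probability at least $1-2Ke^{-L}$.

**Normalized increments.** Define $\xi_{t,l}=(M_{t,l}-M_{t-1,l})/S_{t-1}$ if $t-1$ is good and $S_{t-1}>0$. Otherwise let $\xi_{t,l}=0$. Which case holds is determined before round $t$. We have
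$$M_{t,l}-M_{t-1,l}=\rho_{t,l}\big(W_l(\pi'_t,U_t)-W_l(\pi_t,U_t)\big),$$
so $\mathbb E_t\xi_{t,l}=0$ by Lemma 3.1(b). Lemma 3.1(c), together with (7) and admissibility, gives
$$|\xi_{t,l}|\le\frac{864\,\eta_t}{\sqrt{\gamma_t}}\le\frac1{5L},\qquad\sum_t\mathbb E_t\xi_{t,l}^2\le432^2\sum_t\frac{\gamma_t}{(5000L)^2}\le\frac1{100L}.$$
Let $N_{t,l}=\sum_{s\le t}\xi_{s,l}$. Apply Freedman's inequality with $x=1/4$, noting that $\frac1{50}+\frac1{30}<\frac1{16}$, and take a union bound over $l$. With probability at least $1-2Ke^{-L}$,
$$|N_{t,l}|\le1/4\qquad\text{for all } t\text{ and } l.\tag{8}$$

**Induction.** Assume (8), and suppose that $0,\dots,t-1$ are good. For $s\le t$ we have $M_{s,l}-M_{s-1,l}=S_{s-1}\xi_{s,l}$. This includes the case $S_{s-1}=0$, where (7) forces $\pi'_s=\pi_s$. Summation by parts gives
$$M_{t,l}=\sum_{s=1}^tS_{s-1}\xi_{s,l}=S_{t-1}N_{t,l}-\sum_{s=1}^{t-1}(S_s-S_{s-1})N_{s,l}.$$
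Since $S$ is nondecreasing, $|M_{t,l}|\le S_{t-1}/4+S_{t-1}/4\le S_t/2$. So $t$ is good. ∎

### A.4 Proof of Theorem 3.3

Fix an arm $i^\star$. Let $r_t=b\circ\rho_t$, and define
$$R=\mathbb E\sum_t\big(r_{t,i^\star}-\langle p_t,r_t\rangle\big),\qquad V_t=\sum_{l\ne i^\star}\sqrt{p_{t,l}}\le\sqrt K.$$

**Lemma A.1.** For every admissible schedule, Algorithm 1 satisfies $\mathrm{Reg}_T(i^\star)\le R+KL$. Moreover, with the convention $1/\eta_0=0$,
$$R\le\sum_{t=1}^T\Big(\frac2{\eta_t}-\frac2{\eta_{t-1}}+256\,\eta_t\Big)\mathbb EV_t.$$

*Proof.* The first claim follows from $\langle\pi_t,r_t\rangle\ge\langle p_t,r_t\rangle-K\gamma_t$ and $\sum_t\gamma_t\le L$.

For the second, let $X_t=b\circ G_t$ and $g_t=X_t-X_{t-1}$, so that $\mathbb E_tg_t=r_t$. Define
$$\Phi_t(X)=\max_{p\in\mathcal P}\ \langle p,X\rangle+H(p)/\eta_t,\qquad B_t=\Phi_t(X_t)-\Phi_t(X_{t-1})-\langle p_t,g_t\rangle.$$
We have $X_{T,i^\star}\le\Phi_T(X_T)$ and $\Phi_1(0)=H(p_1)/\eta_1$. For $t\ge2$, evaluating both objectives at $p_t$ gives $\Phi_t(X_{t-1})-\Phi_{t-1}(X_{t-1})\le(1/\eta_t-1/\eta_{t-1})H(p_t)$. Telescoping and using $H(p_t)\le2V_t$,
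$$X_{T,i^\star}-\sum_t\langle p_t,g_t\rangle\le\sum_t\Big(\frac2{\eta_t}-\frac2{\eta_{t-1}}\Big)V_t+\sum_tB_t.$$
The left side has expectation $R$. So it suffices to prove $\mathbb E_tB_t\le256\,\eta_tV_t$. We drop the index $t$ and write $X=X_{t-1}$.

By Lemma 3.1(a), $g$ has at most one nonzero coordinate, say $i$. For $z\in[0,g_i]$, put $p(z)=p^\eta(X+ze_i)$ and $h_l(z)=2\eta\,p_l(z)^{3/2}$. The derivative of $\Phi(X+ze_i)$ is $p_i(z)$. Differentiating (1) under the constraint $\sum_lp_l(z)=1$ gives $d\lambda/dz=h_i/\sum_lh_l\in[0,1]$, and hence
$$\frac{dp_i}{dz}=\frac{h_i\sum_{l\ne i}h_l}{\sum_lh_l}\le\min\Big\{h_i(z),\ \sum_{l\ne i}h_l(z)\Big\}.$$
It also gives $h_l(z)\le h_l(0)$ for $l\ne i$, and $p_i(z)^{-1/2}\ge p_i^{-1/2}-\eta g_i$. Since $\pi_i\ge\max\{p_i/2,\gamma\}$,
$$\eta g_i\sqrt{p_i}\le\frac{32\,\eta\sqrt{p_i}}{\pi_i}\le\frac{32\sqrt2\,\eta}{\sqrt\gamma}\le\frac1{10}.$$
Thus $h_i(z)\le(10/9)^3h_i(0)\le2h_i(0)$. By Taylor's theorem,
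$$B\le\sum_ig_i^2\,\min\Big\{h_i(0),\ \sum_{l\ne i}h_l(0)\Big\}.$$

Lemma 3.1(b) gives $\mathbb E_tg_i^2\le32/\pi_i\le64/p_i$. Let $m$ be an arm with the largest $p_m$. Use the second term of the minimum for $i=m$ and the first term otherwise. Then
$$\mathbb E_tB\le128\,\eta\sum_{l\ne m}\Big(\sqrt{p_l}+\frac{p_l^{3/2}}{p_m}\Big)\le256\,\eta\sum_{l\ne m}\sqrt{p_l}\le256\,\eta V.\qquad∎$$

The schedule in Theorem 3.3 is admissible. If $T<2KL$, then $\mathrm{Reg}_T\le T\le\sqrt{2KTL}$. Otherwise $\eta_t=\eta=1/(5000\sqrt{LT})$ for all $t$, and Lemma A.1 gives
$$\mathrm{Reg}_T\le\frac{2\sqrt K}{\eta}+256\,\eta T\sqrt K+KL=O(\sqrt{KTL}).$$
Finally, $L=O(\log T)$ because $K\le T$. ∎

## B Omitted Details for Section 4

### B.1 Proof of Theorem 4.1

**Monotonicity.** The $\sigma_i$ are nonnegative and sum to one. Suppose that $b_i$ is raised. If $\bar b_i$ is unchanged, so is the law of the run. Otherwise $\bar b_i$ grows by at least $1/T$, so $\sigma_i$ grows by at least $\frac{1-1/K}{KT}\ge\frac1{2KT}$. By Theorem 3.2, the probability that Algorithm 1 plays $i$ in round $t$ falls by at most $2Ke^{-L}=\frac1{2KT^2}$. Hence, under Algorithm 2, $\Pr[a_t=i]$ changes by at least
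$$\frac1T\cdot\frac1{2KT}-\Big(1-\frac1T\Big)\frac1{2KT^2}>0.$$

**Regret.** Replacing $\bar b$ by $b$ increases the comparator's total reward by at most one and does not decrease the algorithm's. Step 3 contributes at most $T\cdot\frac1T=1$. So any nonnegative regret bound for Algorithm 1 on $\bar b$ holds for Algorithm 2 on $b$ after adding $2$. Theorem 3.3 completes the proof. ∎

### B.2 Proof of Theorem 4.2

Fix the table and the other bids. For $z\in[0,1]$, let $x(z)$ be the expected number of clicks of advertiser $i$ when Algorithm 2 receives $z$ in coordinate $i$. The expectation includes the resampling of the other advertisers. By Theorem 4.1, $x$ is nondecreasing. It is also constant on each interval $[n/T,(n+1)/T)$. The expected rebate is therefore
$$\frac\mu{T+1}\cdot\frac{(1-\mu)(T+1)}{\mu T}\sum_{n:\,n/T<\bar b_i}x(n/T)=(1-\mu)\int_0^{\bar b_i}x(z)\,dz.$$

The expected value of the clicks received after resampling does not depend on $b_i$. Up to this constant, the expected utility is $1-\mu$ times
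$$(v_i-\bar b_i)\,x(\bar b_i)+\int_0^{\bar b_i}x(z)\,dz=\int_0^{v_i}x(z)\,dz-\int_{\bar b_i}^{v_i}\big(x(z)-x(\bar b_i)\big)\,dz.$$
By monotonicity, the last integral is nonnegative for either order of its limits. It vanishes when $b_i=v_i$, since $x$ is then constant on $[\bar b_i,v_i]$. So truthful bidding is optimal.

A truthful advertiser never pays more than $v_i$ per click. Its expected payment is $(1-\mu)\int_0^{\bar b_i}(x(\bar b_i)-x(z))\,dz\ge0$. With probability at least $1-K\mu$, no bid is resampled, so the regret bound grows by at most $K\mu T$. For $\mu=1/\sqrt{KT}$, this equals $\sqrt{KT}$. ∎

## C Omitted Details for Section 5

*Proof of Theorem 5.1.* The schedule is admissible, because $\sum_t1/(t+2K)\le\ln(1+T)\le L$. Monotonicity then follows from Theorem 4.1. As in Appendix B.1, it suffices to bound the regret of Algorithm 1 on $\bar b$.

Here $1/\eta_t=5000L\sqrt{t+2K}$. The first summand in Lemma A.1 is $O(KL)$, and for $t\ge2$ the coefficient of $\mathbb EV_t$ is $O(L/\sqrt t)$. So for an absolute constant $\alpha$,
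$$R\le\alpha KL+\alpha L\,\mathbb E\sum_t\sum_{i\ne i^\star}\sqrt{p_{t,i}/t}.\tag{9}$$
Using $V_t\le\sqrt K$ and $K\le T$ gives the adversarial bound.

Now assume (4), and let expectations include the draw of the table. Inequality (9) still holds, by averaging. The vector $p_t$ depends only on earlier rows of the table and on independent seeds, and rounding reduces each gap by at most $1/T$. Hence
$$R\ge\mathbb E\sum_t\sum_{i\ne i^\star}\Delta_ip_{t,i}-(C+1).\tag{10}$$
For $z\in(0,1]$, write $R=(1+z)R-zR$ and apply (9) and (10):
$$R\le2\alpha KL+\mathbb E\sum_t\sum_{i\ne i^\star}\Big(2\alpha L\sqrt{p_{t,i}/t}-z\Delta_ip_{t,i}\Big)+z(C+1).$$
By the AM-GM inequality, each summand is at most $\alpha^2L^2/(z\Delta_it)$. Therefore
$$R=O\big(KL+Q/z+z(C+1)\big).$$
Since $\Delta_i\le1$, we have $KL=O(Q)$. Choosing $z=\min\{1,\sqrt{Q/(C+1)}\}$ gives $R+KL=O(Q+\sqrt{QC})$, and Lemma A.1 completes the proof. ∎
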